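\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Coker}{Coker}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}

\title[Compatible finite elements for diagrams of operators]{Compatible finite elements for diagrams of constant coefficient operators and Hodge Laplacians with many weights}
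\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete Hodge Laplace problem inherits stability uniformly in all material parameters if there are bounded projections that commute with each of the operators from which the differential is assembled. We determine when finite elements with such projections exist. For a finite graded diagram of homogeneous constant coefficient operators, the criterion is that its symbols at all nonzero complex frequencies are isomorphic as diagrams. If it holds, we construct conforming piecewise polynomial elements of any prescribed order and smoothness on shape-regular simplicial meshes of Lipschitz polytopes, in any dimension, with local $L^2$-bounded projections that commute with all operators at once. If it fails, then for almost every lattice no translation invariant spaces that contain the constants and have local primal and dual bases admit uniformly bounded commuting projections.

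In the first case, we bound the discretization error and the condition number under fitted norm preconditioning for every exact weighted complex with closed ranges that the diagram generates. The weights enter the constants only through the continuous Poincar\'e constants. All metric-free tensor diagrams satisfy the criterion, and for isotropic diagrams it reduces to comparing two frequencies. We treat natural boundary conditions and do not optimize the polynomial degree.
\end{abstract}

\keywords{Hodge Laplacian, parameter-robust preconditioning, commuting projections, locking, BGG diagram}
\subjclass[2020]{65N30, 65F08, 58J10, 35E20}

\maketitle

\section{Introduction}
\label{sec:introduction}

A parameter-robust preconditioner is usually derived in two steps. One first finds weighted norms in which the continuous problem is uniformly well posed. One then shows that the discretization is stable in the same norms. The fitted norm framework of Hong et al.~\cite{HKLP} makes the first step systematic. This paper concerns the second.

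Boon, Kraus, Luber and Lymbery \cite{BKLL} recently applied fitted norms to the mixed form of
\begin{equation}
(\alpha^{-1} d_{k-1} d_{k-1}^* + d_k^* d_k) u = f
\end{equation}
on an exact Hilbert complex. Their preconditioner is robust in $\alpha$, and a bounded cochain projection \cite{AFW} carries this to the discrete level. Since $\alpha$ multiplies the norm of an entire space, every such projection is bounded uniformly in $\alpha$.

The applications named in \cite{BKLL} include the Cosserat complex, and there the situation is different. Its differential combines exterior derivatives with an algebraic coupling, and its norms give separate weights to displacements, rotations, and symmetric and skew strains. A cochain projection that mixes these components has a norm that depends on the ratios of the weights, so it does not rule out locking \cite{BS}. To be uniform, the projection should act on each component separately and commute with each constituent operator. These operators form a diagram that is in general not a complex. We therefore ask which diagrams can be discretized in this way.

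For the de Rham complex, bounded commuting projections are well understood \cite{CW,FW,AG}. The Cosserat, Hessian and elasticity complexes come from the Bernstein--Gelfand--Gelfand (BGG) diagrams of \cite{AH,CH}. The work closest to ours is that of Bonizzoni et al.~\cite{BHKS}, who discretize such diagrams with commuting interpolants on cubical meshes by means of tensor products. On simplices, Chen and Huang \cite{ChenHuang} construct conforming BGG complexes in two and three dimensions, and Hu and Lin \cite{HL} give elements with relaxed conformity in any dimension. Robust methods for the Cosserat equations in particular are found in \cite{BDN,DHKN}.

We answer the question for all finite diagrams of homogeneous constant coefficient operators whose orders are differences of levels assigned to the fields. No relation between the operators is assumed. We say that such a diagram has \emph{constant type} if its symbols at any two nonzero complex frequencies differ only by a change of basis in each field. The results are as follows.
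\begin{enumerate}
\item A diagram of constant type has conforming finite elements with local $L^2$-bounded projections that commute with all of its operators, on every shape-regular simplicial mesh of a Lipschitz polytope (Theorem~\ref{thm:existence}).
\item This one family of spaces is stable and free of locking for all Hodge Laplace problems that the diagram generates, with natural boundary conditions and arbitrary constant weights, provided that the continuous complex is exact with closed ranges (Theorem~\ref{thm:robust}).
\item If the type is not constant, then for almost every lattice there is no periodic discretization with uniformly bounded commuting projections (Theorem~\ref{thm:converse}). Here the spaces must contain the constants and have local primal and dual bases, but they need not be polynomial, and the projections need not be local.
\end{enumerate}

Conditions on complex symbols are familiar for a single operator \cite{Smith,GS}. For a diagram it is not enough to impose them operator by operator. For example, $\curl$ and $\divergence$ each have classical compatible elements, but the pair acting on one vector field does not have constant type.

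The main difficulty is localization. In a single complex, a map $dK+Kd$ can be cut off to $d\chi K+\chi Kd$, which still commutes with $d$. A general diagram has no such formula. We instead resolve it by diagrams of order zero, on which every scalar operator commutes with all arrows. We then show that the Poincar\'e operators of \cite{CM} give a homotopy for this resolution that respects the whole diagram. For individual BGG complexes, these operators were transferred in \cite{CH2}. The local data are assembled by the \v{C}ech--de Rham argument \cite{BT}, a variant of which underlies \cite{FW}, and element bubbles turn the result into a projection.

Section~\ref{sec:diagrams} defines diagrams and their Hodge Laplace problems. Section~\ref{sec:homotopy} develops the local homotopy, and Section~\ref{sec:construction} constructs the elements and analyzes the preconditioner. The converse is proved in Section~\ref{sec:converse}. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

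\section{Diagrams and weighted Hodge Laplace problems}
\label{sec:diagrams}

\subsection{Diagrams of constant type}

Let $n\ge2$. A \emph{(graded) diagram} consists of finitely many \emph{fields} $i$ and finitely many \emph{arrows} $a:i\to i'$. Each field has a finite-dimensional Euclidean space $E_i$ and an integer \emph{level} $\ell_i$. Each arrow has a real constant coefficient operator $D_a=D_a(\partial)$ from $E_i$-valued to $E_{i'}$-valued functions on $\R^n$, homogeneous of order $\ell_{i'}-\ell_i\ge0$. Loops and parallel arrows are allowed.

A \emph{module} $U$ is a family of vector spaces $U_i$ with a linear map $U_a:U_i\to U_{i'}$ for each arrow. A \emph{morphism} $Z:U\to U'$ is a family of linear maps $Z_i:U_i\to U_i'$ with $U'_aZ_i=Z_{i'}U_a$ for all arrows. We write $\Hom(U,U')$ for the space of morphisms. Thus morphisms never mix fields.

For $\xi\in\C^n$, the \emph{symbol} $E(\xi)$ is the module formed by the complexified spaces $E_i$ and the matrices $D_a(\xi)$. Multiplication by $t^{\ell_i}$ in field $i$ shows that $E(t\xi)\cong E(\xi)$ for $t\in\C\setminus\{0\}$.

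\begin{definition}
The diagram has \emph{constant type} if the modules $E(\xi)$, $\xi\in\C^n\setminus\{0\}$, are all isomorphic.
\end{definition}

For a bounded domain $\omega$, let $H^s(\omega)$ be the space of restrictions of $H^s(\R^n)$ with the quotient norm, and let $F(\omega)=\bigcup_{s\in\R}H^s(\omega)$. The spaces $E_i\otimes F(\omega)$ and the operators $D_a$ form a module $E\otimes F(\omega)$. We seek a finite element submodule together with a morphism that projects onto it.

Throughout, $\Omega$ is a bounded polytope whose boundary is locally a Lipschitz graph.

\subsection{The complexes generated by a diagram}
\label{sub:complexes}

Let $W^{k-1}$, $W^k$, $W^{k+1}$ be finite direct sums of spaces $L^2(\Omega;E_i)$, with repetitions allowed. In each $W^j$, the copies of a field $i$ carry the inner product $\sum_{\mu,\mu'}w_{\mu\mu'}(u_\mu,v_{\mu'})_\Omega$, where $(w_{\mu\mu'})$ is any constant symmetric positive definite matrix that may depend on $i$ and $j$. Different fields are orthogonal. We call these matrices the \emph{weights}, and we write $(\cdot,\cdot)$, $\|\cdot\|$ and $|\cdot|_s$ for the weighted inner product, norm and $H^s$-seminorm.

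Let $d_{k-1}$ and $d_k$ be block operators with $d_kd_{k-1}=0$, whose blocks are real linear combinations of identities and compositions of arrows. With the domains $V^j=\{v\in W^j: d_jv\in W^{j+1}\}$, we call this a \emph{weighted complex generated by the diagram}. We assume that it is exact, $\Ker d_k=\Ran d_{k-1}$, and that
\begin{equation}\label{eq:poincare}
\|v\|^2\le c_j^P\|d_jv\|^2\qquad\forall v\in V^j,\ v\perp\Ker d_j,\quad j=k-1,k .
\end{equation}
The mixed Hodge Laplace problem asks for $(u,p)\in V^k\times V^{k-1}$ with
\begin{subequations}\label{eq:HL}
\begin{align}
(du,dv)+(dp,v)&=\langle f,v\rangle &&\forall v\in V^k,\\
(u,dq)-\alpha(p,q)&=-\langle g,q\rangle &&\forall q\in V^{k-1},
\end{align}
\end{subequations}
where $\alpha>0$. For $\tau>0$ we use the norm
\begin{equation}\label{eq:norm}
\|(v;q)\|_Y^2=\tau^{-1}\|v\|^2+\|dv\|^2+\alpha\|q\|^2+\tau\|dq\|^2 .
\end{equation}
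The choice $\tau=1+\alpha$ gives the simplified fitted norm of \cite{BKLL}.

\section{A local homotopy that commutes with the diagram}
\label{sec:homotopy}

In this section and the next, the diagram has constant type. Let $M$ be the real module given by the matrices $D_a(e_1)$. We use the same letter for its complexification, so that $E(\xi)\cong M$ for $\xi\ne0$. On $M\otimes F(\omega)$ the arrows act by constant matrices. Hence \emph{every scalar linear operator acts on it as a morphism}.

\subsection{A resolution by diagrams of order zero}

We need a consequence of Cramer's rule. The polynomial null vectors of a polynomial matrix span its kernel at every point of $\C^n$ where its rank is maximal. By the Hilbert basis theorem, finitely many of them suffice, and these can be taken real if the matrix is real.

\begin{lemma}\label{lem:resolution}
Put $C_0=E$ and $G_0=0$. There are modules $C_j=M^{r_j}$, $j\ge1$, and morphisms $G_j(\xi):C_j(\xi)\to C_{j-1}(\xi)$, real polynomial in $\xi$, with $G_jG_{j+1}=0$ and the following properties. (Only $C_0$ depends on $\xi$.)
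\begin{enumerate}
\item[(a)] For $\xi\neq0$, the block columns of $G_{j+1}(\xi)$ span $\Hom(M,\Ker G_j(\xi))$, and $\Ran G_{j+1}(\xi)=\Ker G_j(\xi)$.
\item[(b)] Each copy of $M$ has one integer level, such that every entry of $G_j$ from level $\ell$ to level $\ell'$ is homogeneous of degree $\ell'-\ell$.
\item[(c)] For each $j$, finitely many real polynomial morphisms $l(\eta):C_j(\eta)\to M$ span $\Hom(C_j(\eta),M)$ for all $\eta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $G_j$ is constructed and that $\Ker G_j(\xi)\cong M^t$ for all $\xi\ne0$. This holds for $j=0$ with $t=1$. The morphisms $Z:M\to C_j(\xi)$ with $G_j(\xi)Z=0$ are the solutions of a linear system with polynomial coefficients. For $\xi\ne0$ its solution space has the constant dimension $t\dim\Hom(M,M)$. It is therefore spanned, at all these points, by finitely many real polynomial solutions.

If $Z(\xi)$ is a solution and $\lambda\neq0$, then so is $Z(\lambda\xi)$ with the rows of level $\ell$ divided by $\lambda^\ell$. We may thus split the solutions so that the rows of level $\ell$ are homogeneous of degree $\ell-s$, with one $s$ per solution. We take these solutions as the block columns of $G_{j+1}$ and give each new copy of $M$ the level $s$.

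Every morphism $M\to\Ker G_j(\xi)$ now lifts through $G_{j+1}(\xi)$. Hence so does the identity of $\Ker G_j(\xi)\cong M^t$. This proves (a) and gives $M^{r_{j+1}}\cong M^t\oplus\Ker G_{j+1}(\xi)$. By the Krull--Schmidt theorem, $\Ker G_{j+1}(\xi)\cong M^{r_{j+1}-t}$, and the induction continues. Part (c) follows in the same way, since $\dim\Hom(C_j(\eta),M)$ is constant for $\eta\ne0$.
\end{proof}

We write $G_j$, or just $G$, for $G_j(\partial)$. By (b), the rescaling
\begin{equation}\label{eq:scaling}
\hat u(\hat x)=h^{\ell}u(x_0+h\hat x)\qquad\text{on components of level }\ell
\end{equation}
commutes with $G$ and with all arrows. For an integer $N$, let $P_j$ consist of the $C_j$-valued polynomials whose components of level $\ell$ have degree at most $N-\ell$. It is a finite-dimensional module, it is invariant under \eqref{eq:scaling}, and $GP_j\subset P_{j-1}$. For $j\ge1$ it is a direct sum of copies of $M$.

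\begin{lemma}\label{lem:polyexact}
If $0\le j<n$ and $v\in P_j$ satisfies $G_jv=0$, then $v\in G_{j+1}P_{j+1}$.
\end{lemma}

\begin{proof}
The matrices $G_j(\xi)$ form a complex of free $\R[\xi]$-modules that is exact at every $\xi\neq0$. Its homology modules $H_j$ thus have finite filtrations with quotients $\R=\R[\xi]/(\xi)$. Let $\xi$ act on $\R[x]$ by differentiation. The Koszul complex identifies $\Tor_m(\R,\R[x])$ with the polynomial de Rham cohomology in degree $n-m$, which vanishes for $m<n$. So $\Tor_m(H_j,\R[x])=0$ for $m<n$. The K\"unneth spectral sequence \cite[Thm.~5.6.4]{Weibel} has these groups as its second page and converges to the homology of $C_\bullet\otimes\R[x]$. That homology therefore vanishes in degrees below $n$. Since $G$ preserves the sum of degree and level, $P_\bullet$ is a direct summand of this complex.
\end{proof}

\subsection{Two-sided exactness}

A commutation relation differentiates an operator from both sides. We therefore work over $\mathcal R=\R[\xi,\eta]$ and put $\mathcal U=(\C^n\setminus\{0\})^2$.

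\begin{lemma}\label{lem:algebra}
Let $\mathcal N$ be an $\mathcal R$-module on which the Koszul complexes of $(\xi_1,\dots,\xi_n)$ and of $(\eta_1,\dots,\eta_n)$ are exact in all degrees. Let $\Phi$ and $\Phi'$ be matrices over $\mathcal R$ such that $\Ker\Phi=\Ran\Phi'$ at every point of $\mathcal U$. Then $\Ker\Phi=\Ran\Phi'$ on vectors with entries in $\mathcal N$.
\end{lemma}

\begin{proof}
Write $T_m(H)=\Tor_m^{\mathcal R}(H,\mathcal N)$. By assumption, all $T_m$ vanish on $\mathcal R/(\xi)$ and $\mathcal R/(\eta)$. Resolving by free modules over these two rings, we see that they vanish on every module annihilated by $(\xi)$ or by $(\eta)$. Call a finitely generated module \emph{negligible} if its localizations at all points of $\mathcal U$ vanish. By the Nullstellensatz, it is annihilated by a power of the ideal $(\xi)(\eta)$. It thus has a finite filtration whose quotients are annihilated by $(\xi)$ or $(\eta)$, and all $T_m$ vanish on it.

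Next, let $H$ be finitely generated and locally free on $\mathcal U$. Generators of its dual define a map $H\to\mathcal R^t$ that is a split injection at each point of $\mathcal U$. Its kernel is negligible and its cokernel $H'$ is locally free on $\mathcal U$. Hence $T_m(H)\cong T_{m+1}(H')$ for $m\ge1$. Since $T_m=0$ for $m>2n$ by the Hilbert syzygy theorem, iteration gives $T_1(H)=0$.

The ranks of $\Phi$ and $\Phi'$ are lower semicontinuous and have a constant sum on $\mathcal U$, so both are constant there. Thus $\Coker\Phi$ is locally free on $\mathcal U$, and $\Ker\Phi/\Ran\Phi'$ is negligible by Nakayama's lemma. The second fact gives $\Coker\Phi'\otimes\mathcal N\cong\Ran\Phi\otimes\mathcal N$. The first gives $T_1(\Coker\Phi)=0$, so the inclusion of $\Ran\Phi$ in the target of $\Phi$ remains injective after tensoring with $\mathcal N$. Hence $\Phi$ is injective on $\Coker\Phi'\otimes\mathcal N$, which is the claim.
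\end{proof}

\subsection{The homotopy}

Let $\omega$ lie in the unit ball and be star-shaped with respect to a ball of radius $c$. Let $\theta$ be a fixed smooth bump of integral one, scaled and translated to the latter ball. The regularized Poincar\'e operator $\mathcal H$ of Costabel and McIntosh \cite[(3.12), Thm.~3.2, Cor.~3.4]{CM} acts on differential forms and satisfies
\begin{equation}\label{eq:CM}
d\mathcal H+\mathcal Hd=I-\mathcal W .
\end{equation}
Here $d$ is the exterior derivative, $\mathcal Wu=\int\theta u$ on $0$-forms, and $\mathcal W=0$ in higher degrees. The scalar entries of $\mathcal H$ preserve polynomials and raise their degree by at most one. They are bounded from $H^s(\omega)$ to $H^{s+1}(\omega)$ for all real $s$. The bounds depend only on $s$, $c$ and $n$, because these maps are induced by pseudodifferential operators that are determined by $\theta$.

\begin{lemma}\label{lem:homotopy}
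There are $N_0$ and $s_0$, depending only on the diagram, such that for $N\ge N_0$ and every such $\omega$ there exist morphisms
\[
\Pi_j:C_j\otimes F(\omega)\to P_j\quad(j\le n),\qquad K_j:C_j\otimes F(\omega)\to C_{j+1}\otimes F(\omega)\quad(j<n)
\]
with the following properties. The $\Pi_j$ are projections onto $P_j$ that commute with $G$, and, with $K_{-1}=0$,
\begin{equation}\label{eq:homotopy}
G_{j+1}K_j+K_{j-1}G_j=I-\Pi_j,\qquad K_jP_j=0,\qquad 0\le j<n .
\end{equation}
The norms of $\Pi_j:H^s\to P_j$ and $K_j:H^s\to H^{s-s_0}$ are bounded in terms of $s$, $c$, $N$ and the diagram.
\end{lemma}

\begin{proof}
Let $\mathfrak A$ be the abstract unital real algebra generated by commuting symbols $\partial_1,\dots,\partial_n$, the entries of $\mathcal H$, and $\mathcal W$, subject to \eqref{eq:CM}. It acts on each $F(\omega)$. Let $\mathfrak J$ be the two-sided ideal generated by $\mathcal W$. We make $\mathcal N=\mathfrak A/\mathfrak J$ an $\mathcal R$-module by $\xi_m\cdot B=\partial_mB$ and $\eta_m\cdot B=B\partial_m$. The two Koszul differentials are left and right multiplication by $d$. By \eqref{eq:CM}, they are contracted by left and right multiplication by $\mathcal H$. So Lemma~\ref{lem:algebra} applies.

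We construct morphisms $K'_j$ with entries in $\mathfrak A$ such that
\begin{equation}\label{eq:modJ}
S_j:=I-G_{j+1}K_j'-K'_{j-1}G_j\equiv0\pmod{\mathfrak J}.
\end{equation}
Suppose that $K'_{j-1}$ is known, with $K'_{-1}=0$. Then $Z=I-K'_{j-1}G_j$ is a morphism, and $G_jZ\equiv0$. Indeed, this is trivial for $j=0$, and $G_jZ=S_{j-1}G_j$ for $j\ge1$. The entries of $Z$, taken in $\mathcal N$, therefore solve the system
\[
\Phi(\xi,\eta)Z:=\Big(\big(C_j(\xi)_aZ_i-Z_{i'}C_j(\eta)_a\big)_{a:i\to i'},\ G_j(\xi)Z\Big)=0 .
\]
At a point of $\mathcal U$, the solutions of this system are the morphisms $C_j(\eta)\to\Ker G_j(\xi)$. Since $C_j(\eta)$ is isomorphic to a power of $M$, each is a sum of morphisms that factor through $M$. By Lemma~\ref{lem:resolution}(a) and (c), the solutions are spanned by the products $g(\xi)l(\eta)$, where $g$ runs over the block columns of $G_{j+1}$. We take these products as the columns of $\Phi'$. Lemma~\ref{lem:algebra} then gives $B_{gl}\in\mathfrak A$ with
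\[
Z\equiv\sum_{g,l}g(\partial)\,B_{gl}\,l(\partial)\pmod{\mathfrak J}.
\]
Let $K_j'$ have the block rows $\sum_lB_{gl}\,l(\partial)$. Then \eqref{eq:modJ} holds. Moreover, $K_j'$ is a morphism exactly, and not only modulo $\mathfrak J$, because the scalar operators $B_{gl}$ act on $M$-valued functions.

The entries of $S_j$ are sums of words that contain $\mathcal W$. Their ranges consist of polynomials whose degree is bounded by the lengths of these words. So $\Ran S_j\subset P_j$ for $j<n$ once $N\ge N_0$. Let $\Pi_j$ be the Taylor polynomial of degree $N-\ell$ on components of level $\ell$, averaged with the weight $\theta$ \cite{DS}. It commutes with $G$ and with the arrows by homogeneity, and it is bounded on every $H^s(\omega)$. Since $(I-\Pi_j)S_j=0$, the morphisms
\[
K_j=(I-\Pi_{j+1})K_j'(I-\Pi_j)
\]
satisfy \eqref{eq:homotopy}. The words in $K_j'$ do not depend on $\omega$, which gives the bounds.
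\end{proof}

\section{Construction of the elements and analysis of the Hodge Laplace problem}
\label{sec:construction}

Fix a smoothness $r\ge0$ and a degree $\nu\ge0$, and take $N\ge N_0$ with $N-\ell_i\ge\nu$ for all $i$. Let $\mathcal T$ be a conforming simplicial mesh of $\Omega$. Constants may depend on the diagram, on $r$ and $\nu$, on the shape regularity of $\mathcal T$, and on the Lipschitz constant of $\partial\Omega$. In particular, elements that touch have comparable diameters.

For a subsimplex $\sigma$, let $\omega_\sigma$ be the interior of the union of the elements containing $\sigma$. Let $h_\sigma$ be its diameter and $x_\sigma$ the barycentre of $\sigma$. Then $\omega_\sigma$ is star-shaped with respect to a ball of radius comparable to $h_\sigma$. Indeed, the hyperplanes of its boundary facets that do not contain $\sigma$ have distance $\gtrsim h_\sigma$ from $x_\sigma$. Its other boundary facets lie in $\partial\Omega$, and a shift of $x_\sigma$ by a small multiple of $h_\sigma$ in the graph direction moves it to distance $\gtrsim h_\sigma$ on the inner side of all of them. Through \eqref{eq:scaling}, Lemma~\ref{lem:homotopy} thus gives operators $\Pi$ and $K$ on each $\omega_\sigma$.

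\subsection{Polynomial cocycles}

Let $\mathcal C^{m,j}$ be the module of alternating families $c=(c_\sigma)$, indexed by the oriented $m$-simplices, with $c_\sigma\in C_j\otimes F(\omega_\sigma)$. The \v{C}ech differential $\delta:\mathcal C^{m,j}\to\mathcal C^{m+1,j}$ assigns to a simplex the alternating sum of the restrictions from its facets. On $\mathcal C^{m,j}$ we let $\sG=(-1)^mG$, $\sK=(-1)^mK$ and $\Pi$ act simplex by simplex. Then $\delta\sG=-\sG\delta$, and $\sD=\delta+\sG$ satisfies $\sD^2=0$. All these maps are morphisms.

We introduce the modules
\begin{align*}
\mathcal Z&=\{(c^0,\dots,c^n):\ c^m\in\mathcal C^{m,m},\ \ \sG c^m=-\delta c^{m-1}\text{ for }1\le m\le n\},\\
X&=\{x\in\mathcal Z:\ x^m_\sigma\in P_m\text{ for all }m,\sigma\},\\
X_+&=\{(y^1,\dots,y^n):\ y^m\in\mathcal C^{m,m},\ \ y^m_\sigma\in P_m\text{ for all }m,\sigma\}.
\end{align*}
The module $X_+$ carries no constraint and is a direct sum of copies of $M$. For $x\in X$ we write $x_+=(x^1,\dots,x^n)$. For $u\in E\otimes F(\Omega)$, let $\iota u\in\mathcal Z$ have the components $u|_{\omega_z}$ at the vertices $z$ and zero on all other simplices.

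\begin{lemma}\label{lem:retraction}
For $c\in\mathcal Z$, put $w^0=c^0$, $w^m=c^m-\delta\sK w^{m-1}$ and $(\rho c)^m=\Pi w^m$. Then $\rho:\mathcal Z\to X$ is a morphism that is the identity on $X$. The component $(\rho c)_\sigma$ depends only on the $c_{\sigma'}$ with $\sigma'\subset\sigma$.
\end{lemma}

\begin{proof}
We show by induction that $\sG w^m=-\delta\Pi w^{m-1}$, where both sides are zero for $m=0$. If this holds for $m-1$, then $\sG w^{m-1}$ has values in $P_\bullet$, and \eqref{eq:homotopy} gives $\sG\sK w^{m-1}=(I-\Pi)w^{m-1}$. Using $\delta w^{m-1}=\delta c^{m-1}$, we obtain
\[
\sG w^m=-\delta c^{m-1}+\delta(I-\Pi)w^{m-1}=-\delta\Pi w^{m-1}.
\]
Applying $\Pi$ shows that $\rho c\in X$. If $c\in X$, then $w^m=c^m$ for all $m$, since $K$ vanishes on $P_\bullet$. The other claims are clear from the definition.
\end{proof}

\subsection{Gluing}

Hu, Lin and Wu \cite[Thm.~1.1]{HLW} construct, for any $r_0$, a $C^{r_0}$ finite element whose shape functions are the polynomials of degree $2^nr_0+1$. Its degrees of freedom are moments of the function and of its normal derivatives on subsimplices. For a vertex $z$, let $\psi_z$ be the member of this space whose degrees of freedom on $\sigma$ are those of the constant $1/(\dim\sigma+1)$ if $z\in\sigma$, and zero otherwise. Then $\sum_z\psi_z=1$, and $\psi_z$ vanishes on the elements that do not contain $z$. The polynomial $\psi_z|_T$ depends only on $T$ and $z$, and it does so continuously. By compactness, its coefficients are uniformly bounded after scaling $T$ to unit size.

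For $m\ge1$ and piecewise polynomial $c\in\mathcal C^{m,j}$, put
\[
(\Psi c)_\sigma=\sum_z\psi_z\,c_{z\sigma},
\]
where each term is extended by zero to $\omega_\sigma$. This preserves $C^t$ regularity for $t\le r_0$. The usual identity $\delta\Psi+\Psi\delta=I$ \cite[\S8]{BT} holds on each element. For $j\ge1$ the map $\Psi$ is a morphism, and we never apply it for $j=0$.

For $y\in X_+$, define $e(y)=(e^0,\dots,e^n)$ with $e^m\in\mathcal C^{m,m+1}$ by
\begin{equation}\label{eq:e}
e^n=0,\qquad e^{m-1}=\Psi(y^m-\sG e^m),\quad m=n,\dots,1 .
\end{equation}
We take $r_0$ so large that all $e^m$ and $\sG e^m$ are of class $C^r$. Since $\sD^2=0$, the map $y\mapsto\sD e(y)$ is a morphism from $X_+$ to $\mathcal Z$.

\begin{lemma}\label{lem:gluing}
There is a morphism $J:X\to E\otimes F(\Omega)$ such that
\begin{equation}\label{eq:gluing}
x-\sD e(x_+)=\iota Jx\qquad\forall x\in X.
\end{equation}
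The function $Jx$ is of class $C^r$. On each element $T$ it is a polynomial of degree at most some $\nu_0$, independent of the mesh, and it depends only on the $x_\sigma$ with $\sigma\subset T$.
\end{lemma}

\begin{proof}
Put $v^m=x^m-\sG e^m$. We claim that $\delta v^m=0$. This is trivial for $m=n$. If it holds for some $m\ge1$, then $\delta e^{m-1}=\delta\Psi v^m=v^m$, and therefore
\[
\delta v^{m-1}=-\sG x^m+\sG\delta e^{m-1}=-\sG(x^m-v^m)=-\sG\sG e^m=0 .
\]
So the components $v^m-\delta e^{m-1}$ of $x-\sD e$ vanish for $m\ge1$. The remaining component $v^0$ satisfies $\delta v^0=0$, which means that the $v^0_z$ are the restrictions of one function $Jx$. Its properties follow from \eqref{eq:e}.
\end{proof}

Define the morphisms $R=\rho\iota$ and $\Lambda y=\rho\sD e(y)$. Applying $\rho$ to \eqref{eq:gluing} yields
\begin{equation}\label{eq:defect}
x-RJx=\Lambda x_+\qquad\forall x\in X.
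\end{equation}
Thus $R$ is a left inverse of $J$ up to a term that depends only on $x_+$. We now store $x_+$ in element bubbles.

\subsection{A commuting projection}

\begin{lemma}\label{lem:bubbles}
There are morphisms $\beta:X_+\to E\otimes F(\Omega)$ and $\beta':E\otimes F(\Omega)\to X_+$ with $\beta'\beta=I$ and $\beta'J=0$. The function $\beta y$ is of class $C^r$. On each element $T$ it is a polynomial of bounded degree that depends only on the $y_\sigma$ with $\sigma\subset T$. These $y_\sigma$ can be recovered from $(Jx+\beta y)|_T$ for any $x\in X$, and $(\beta'u)_\sigma$ depends only on $u$ in one element containing $\sigma$. On elements scaled to unit size, both maps are uniformly bounded with respect to $L^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:resolution}(a), a real linear combination $A(\xi):M\to E(\xi)$ of the block columns of $G_1$ satisfies $A(e_1)=I$. Regard $A$ as a block diagonal matrix, and let $b=\det A\neq0$. The adjugate $A^\sharp=bA^{-1}$ is a polynomial morphism $E(\xi)\to M$ with $A^\sharp A=bI$.

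Let $T$ be an element, scaled to unit size by \eqref{eq:scaling}. With the monomial basis, we identify the data $(y_\sigma)_{\sigma\subset T}$ with $(y_1,\dots,y_L)\in M^L$. Consider the products of polynomials with a high power of the product of the barycentric coordinates of $T$, extended by zero. The power is chosen so that they are of class $C^t$ with $t=r+\deg A+\deg b$. By the Fourier transform, $b(\partial)$ is injective on compactly supported functions. We can thus choose $\varphi_1,\dots,\varphi_L$ among them, of a degree bounded independently of $T$, such that the $b(\partial)\varphi_\mu|_T$ are linearly independent modulo polynomials of degree $\nu_0$. There are then $\chi_\mu\in C_c^\infty(\operatorname{int}T)$ that annihilate those polynomials and satisfy $\int\chi_\mu\, b(\partial)\varphi_{\mu'}=\delta_{\mu\mu'}$. Put
\[
\beta_Ty=\sum_\mu A(\partial)(y_\mu\varphi_\mu),\qquad(\beta_T'u)_\mu=\langle A^\sharp(\partial)u,\chi_\mu\rangle .
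\]
These are morphisms, $\beta_T'\beta_T=I$, and $\beta_T'J=0$.

The independence persists under small movements of the vertices of $T$. If $\chi_\mu$ is taken as a fixed bump times a polynomial obtained from the inverse Gram matrix, it varies continuously too. The choices can therefore be made locally bounded in $T$, and compactness gives uniform bounds for shape-regular elements. Finally, let $\beta=\sum_T\beta_T$, and take $(\beta'u)_\sigma$ from $\beta'_Tu$ for one element $T\supset\sigma$.
\end{proof}

Combining Lemmas~\ref{lem:retraction}--\ref{lem:bubbles}, we arrive at the main result. We write $\omega_T^*$ for the union of $T$ and the two layers of elements around it.

\begin{theorem}\label{thm:existence}
Let the diagram have constant type, and let $r,\nu\ge0$. There is an integer $\bar\nu$ such that, for every conforming simplicial mesh of a Lipschitz polytope $\Omega$, there are spaces $V_i$ and projections $\pi_i$ of $E_i\otimes F(\Omega)$ onto $V_i$ with the following properties.
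\begin{enumerate}
\item[(a)] $V_i$ consists of $C^r$ piecewise polynomials of degree at most $\bar\nu$, and it contains all polynomials of degree $\nu$. It is assembled from local shape functions by unisolvent degrees of freedom attached to subsimplices. These local data are invariant under translations.
\item[(b)] $D_aV_i\subset V_{i'}$ and $D_a\pi_i=\pi_{i'}D_a$ for every arrow $a:i\to i'$.
\item[(c)] $\|\pi_iu\|_{L^2(T)}\le C\|u\|_{L^2(\omega_T^*)}$ for every element $T$ and every $u\in L^2(\Omega;E_i)$.
\end{enumerate}
The constant $C$ depends only on the diagram, $r$, $\nu$, the shape regularity of the mesh, and the Lipschitz constant of $\partial\Omega$.
\end{theorem}

\begin{proof}
Define the morphisms
\[
\tilde Jx=Jx+\beta x_+,\qquad\tilde R=R+(\Lambda-R\beta)\beta' .
\]
Since $\beta'\tilde Jx=x_+$, identity \eqref{eq:defect} gives
\[
\tilde R\tilde Jx=RJx+R\beta x_++\Lambda x_+-R\beta x_+=x .
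\]
So $\pi=\tilde J\tilde R$ is a morphism and a projection onto the submodule $V=\tilde JX$. This proves (b).

The smoothness and degree in (a) follow from Lemmas~\ref{lem:gluing} and~\ref{lem:bubbles}. If $v\in P_0$, then $\iota v\in X$ and $\tilde J\iota v=v$, so $P_0\subset V$. Let $X(T)$ be defined like $X$, using only the subsimplices of $T$. The map $x\mapsto\tilde Jx|_T$ is injective on $X(T)$. Indeed, $\tilde Jx|_T=0$ implies $x_+=0$ by Lemma~\ref{lem:bubbles}, and then $x_z=Jx|_T=0$ at each vertex $z$. Its range is the space of shape functions.

For an $m$-simplex $\sigma$, choose field by field a projection of $P_m$ onto $P_m\cap\Ker G$. The degrees of freedom on $\sigma$ are the coordinates of the projection of $x_\sigma$. Suppose that $x$ is known on the proper faces of $\sigma$ and satisfies the constraints there. Then $(\delta x^{m-1})_\sigma\in P_{m-1}\cap\Ker G$. By Lemma~\ref{lem:polyexact}, the equation $\sG x_\sigma=-(\delta x^{m-1})_\sigma$ has exactly one solution with given degrees of freedom. By induction on $m$, the degrees of freedom are unisolvent for $X(T)$ and for $X$, and a basis function attached to $\sigma$ is supported in $\overline{\omega_\sigma}$. All choices in the shape functions and degrees of freedom can be made identically on simplices that are translates of each other. This proves (a).

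For (c), note that $\pi u|_T$ is determined by $(\tilde Ru)_\sigma$, $\sigma\subset T$. These components involve $u$, $\beta\beta'u$ and $e(\beta'u)$ only on the stars of the vertices of $T$, and hence $u$ only on $\omega_T^*$. Scale $T$ to unit size by \eqref{eq:scaling}. The maps $e$, $\sD e$, $J$, $\beta$ and $\beta'$ are then uniformly bounded there. So is $\rho$, from $L^2$ data to polynomials, because each $K$ loses at most $s_0$ derivatives and $\Pi$ is bounded on every $H^s$. This proves (c) at unit scale. Since $\pi_i$ involves only the field $i$, the scaling factors on the two sides cancel.
\end{proof}

Let $h$ be the mesh size. Summation of (c), and the Bramble--Hilbert lemma on unions of overlapping stars \cite{DS}, give
\begin{equation}\label{eq:global}
\|\pi_iu\|_\Omega\le C_\pi\|u\|_\Omega,\qquad\|u-\pi_iu\|_\Omega\le Ch^s|u|_{H^s(\Omega)},\quad s=0,\dots,\nu+1 .
\end{equation}

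\subsection{A preconditioner for all weights}

Given a weighted complex generated by the diagram, let $\pi$ act on each summand of $W^j$ and put $V_h^j=\pi W^j$. These spaces do not depend on the weights. Let $\mathcal A_h$ be the operator of \eqref{eq:HL} on $V_h^k\times V_h^{k-1}$, and let
\[
\mathcal P_h=\begin{bmatrix}\tau^{-1}I+d^*d&\\&\alpha I+\tau d^*d\end{bmatrix}^{-1}
\]
be the Riesz map of the norm \eqref{eq:norm} on this space.

\begin{theorem}\label{thm:robust}
Let the diagram have constant type. Consider any exact weighted complex generated by it that satisfies \eqref{eq:poincare}, and for $\alpha,\tau>0$ put
\[
\kappa=1+C_\pi^2\max\{\alpha c_{k-1}^P,\,c_k^P\}/\tau .
\]
Then the spectrum of $\mathcal P_h\mathcal A_h$ lies in $\{-1\}\cup[1/\kappa,1]$. For $s=0,\dots,\nu+1$, the discrete solution satisfies
\begin{equation}\label{eq:error}
\|(u-u_h;p-p_h)\|_Y\le C\kappa h^s\big(\tau^{-1}|u|_s^2+|du|_s^2+\alpha|p|_s^2+\tau|dp|_s^2\big)^{1/2}
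\end{equation}
whenever the right-hand side is finite. The constants $C$ and $C_\pi$ are independent of $h$, $\alpha$, $\tau$, the weights, the coefficients of $d$, and the number of copies of each field.
\end{theorem}

\begin{proof}
The map $\pi$ commutes with $d$ by Theorem~\ref{thm:existence}(b). It also commutes with the square roots of the weight matrices, so \eqref{eq:global} holds in the weighted norms with the same constants. We now argue as in \cite{AFW}. If $v\in V_h^k$ and $dv=0$, then $v=dq$ for some $q\in V^{k-1}$, and so $v=d\pi q$. If $v\in V_h^j$ is orthogonal to the discrete kernel, let $v'$ be its component orthogonal to $\Ker d_j$. Then $d\pi v'=dv$, and hence
\[
\|v\|^2\le\|\pi v'\|^2\le C_\pi^2c_j^P\|dv\|^2 .
\]
So the discrete complex is exact, and the nonzero singular values $\varsigma$ of the discrete $d_j$ satisfy $\varsigma^{-2}\le C_\pi^2c_j^P$.

The singular vectors reduce $\mathcal P_h\mathcal A_h$ to blocks of size at most two, cf.~\cite{GSch}. On the discrete kernel of $d_{k-1}$ the eigenvalue is $-1$. A singular value of $d_k$ gives the eigenvalue $t/(1+t)$ with $t=\tau\varsigma^2$. A singular value of $d_{k-1}$ gives the block
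\[
\begin{bmatrix}\tau&0\\0&(\alpha+\tau\varsigma^2)^{-1}\end{bmatrix}\begin{bmatrix}0&\varsigma\\\varsigma&-\alpha\end{bmatrix},
\]
with eigenvalues $-1$ and $t/(1+t)$, where $t=\tau\varsigma^2/\alpha$. In both cases $1+1/t\le\kappa$.

The discrete inf-sup constant in \eqref{eq:norm} is thus at least $1/\kappa$. The continuity constant is at most one by the Cauchy--Schwarz inequality. The error is therefore at most $(1+\kappa)\|(u-\pi u;p-\pi p)\|_Y$, and \eqref{eq:error} follows from $d\pi=\pi d$ and \eqref{eq:global}.
\end{proof}

For the preconditioner of \cite{BKLL} this gives $\kappa\le1+C_\pi^2\max\{c_{k-1}^P,c_k^P\}$. It is therefore robust on every set of weights on which the continuous Poincar\'e constants are bounded. Any $\tau\ge\max\{\alpha c_{k-1}^P,c_k^P\}$ gives $\kappa\le1+C_\pi^2$ for all weights.

\section{Reversing the implication}
\label{sec:converse}

We now show that constant type is necessary. Let $\Gamma=B\mathbb Z^n$ be a lattice, and let $\Omega_t=B(0,t)^n$ for $t\in\mathbb N$. By \eqref{eq:scaling}, letting $t\to\infty$ is equivalent to refining a uniform grid on a fixed domain.

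\begin{definition}\label{def:periodic}
A \emph{stable $\Gamma$-periodic discretization} is a family of spaces $V_i$ of $E_i$-valued functions on $\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] $V_i$ consists of all finite or infinite linear combinations of the $\Gamma$-translates of finitely many compactly supported $L^2$ functions. These translates have a biorthogonal system of the same form.
\item[(b)] $V_i$ contains the constants, and $D_aV_i\subset V_{i'}$ for every arrow.
\item[(c)] There are projections $\pi_i^t$ of $L^2(\Omega_t;E_i)$ onto $V_i|_{\Omega_t}$ that commute with the arrows on smooth functions and are bounded uniformly in $t$.
\end{enumerate}
\end{definition}

Assume that such a discretization is given, and complexify it. For $\xi\in\C^n$, let $V(\xi)$ be the module of all $v\in V$ with $v(x+\gamma)=e^{\xi\cdot\gamma}v(x)$ for $\gamma\in\Gamma$. It has the basis $\sum_\gamma e^{\xi\cdot\gamma}\varphi(\cdot-\gamma)$, where $\varphi$ runs over the generators. By (a) and (b), each $D_a\varphi$ is a finite combination of translates of generators. In this basis the arrows of $V(\xi)$ are thus matrices of finite sums $\sum_\gamma c_\gamma e^{\xi\cdot\gamma}$.

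\begin{lemma}\label{lem:average}
There is an $L^2$-bounded fieldwise projection $\bar\pi$ of the $\Gamma$-periodic functions onto $V(0)$ that commutes with the arrows on smooth functions.
\end{lemma}

\begin{proof}
Let $\Gamma_t$ be the set of lattice points in $\Omega_t$ whose distance from $\partial\Omega_t$ exceeds a large fixed number. For periodic $u$, compute the coefficients of $\pi^tu$ with the biorthogonal system, average them over $\Gamma_t$, and let $\bar\pi^tu\in V(0)$ have these averages as its coefficients. Then $\bar\pi^t$ fixes $V(0)$. The coefficients of $\pi^tu$ have $\ell^2$-norm $O(t^{n/2})$ times the norm of $u$ on one cell, so the $\bar\pi^t$ are uniformly bounded.

An arrow acts on coefficients by a finite convolution. A fixed shift changes $\Gamma_t$ by $O(t^{n-1})$ points. By the Cauchy--Schwarz inequality, it changes the averages by $O(t^{(n-1)/2+n/2-n})=O(t^{-1/2})$. Hence $D_a\bar\pi^tu-\bar\pi^tD_au\to0$ for smooth $u$, and a weak limit of a subsequence of the $\bar\pi^t$ has the stated properties.
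\end{proof}

We distinguish modules by the dimensions of their spaces of morphisms, an idea that goes back to Auslander \cite{Auslander}. Fix a finite-dimensional complex module $L$. For any module $U$, let $\Phi[U]$ be the linear map
\[
\bigoplus_i\Hom_\C(L_i,U_i)\to\bigoplus_{a:i\to i'}\Hom_\C(L_i,U_{i'}),\qquad(Z_i)\mapsto(U_aZ_i-Z_{i'}L_a).
\]
Its kernel is $\Hom(L,U)$. We regard $\Phi[U]$ as a two-term complex, so that morphisms $U\to U'$ induce chain maps $\Phi[U]\to\Phi[U']$. Let $\Gamma^\circ=2\pi\mathrm{i}B^{-T}\mathbb Z^n$.

\begin{lemma}\label{lem:rank}
Suppose that $\rank\Phi[E(\zeta)]$ is maximal, as a function of $\zeta\in\C^n$, at every $\zeta\in\Gamma^\circ\setminus\{0\}$. Then $\rank\Phi[V(\xi)]-\rank\Phi[E(\xi)]$ is constant for $\xi$ near $0$ in $\C^n$.
\end{lemma}

\begin{proof}
For $\zeta\in\Gamma^\circ$, the cell average of $e^{-(\xi+\zeta)\cdot x}v(x)$ defines a morphism $J_\zeta(\xi):V(\xi)\to E(\xi+\zeta)$ that is continuous in $\xi$. Since $V$ contains the constants, $V(0)=E(0)\oplus V'$, where $V'$ is the submodule of functions with zero mean. Let $R_\zeta:E(\zeta)\to V'$ send $w$ to the $V'$-component of $\bar\pi(we^{\zeta\cdot x})$. It is a morphism by Lemma~\ref{lem:average}. We use the same letters for the induced chain maps.

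For $\zeta\ne0$, the matrix $\Phi[E(\xi+\zeta)]$ has constant rank near $\xi=0$. So there are chain isomorphisms $U_\zeta(\xi):\Phi[E(\xi+\zeta)]\to\Phi[E(\zeta)]$ that are continuous near $0$, with $U_\zeta(0)=I$. For a finite set $S\subset\Gamma^\circ\setminus\{0\}$, consider the chain map
\[
\Big(J_0(\xi),\ \sum_{\zeta\in S}R_\zeta U_\zeta(\xi)J_\zeta(\xi)\Big):\ \Phi[V(\xi)]\to\Phi[E(\xi)]\oplus\Phi[V'] .
\]
At $\xi=0$ it converges to the identity as $S$ exhausts $\Gamma^\circ\setminus\{0\}$, because Fourier series converge in $L^2$ and $\bar\pi$ is bounded. The spaces are finite-dimensional, so it is an isomorphism at $\xi=0$ for some $S$. It remains one for small $\xi$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:converse}
A diagram has constant type if and only if it has a stable $\Gamma$-periodic discretization for every lattice $\Gamma$. If the type is not constant, then no such discretization exists for almost every $\Gamma$. If in addition the $E(\xi)$ are isomorphic for all real $\xi\neq0$, then none exists for any $\Gamma$.
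\end{theorem}

\begin{proof}
If the type is constant, use the elements of Theorem~\ref{thm:existence} on a $\Gamma$-periodic triangulation that subdivides the lattice cells. Each degree of freedom is represented by an $L^2$ function on one element, and the restrictions to $\Omega_t$ are the spaces of that theorem. So Definition~\ref{def:periodic} is satisfied.

Now let the type be nonconstant. Take $\xi_0\ne0$ and $L=E(\xi_0)$. If $\rank\Phi[E(\xi)]$ is maximal at $\xi_0$, then the identity of $L$ extends to a continuous family of morphisms $L\to E(\xi)$, and these are invertible near $\xi_0$. Since $\C^n\setminus\{0\}$ is connected, this cannot happen for all $\xi_0$. Fix $\xi_0$ and $L$ for which the rank at $\xi_0$ is not maximal.

The rank is maximal outside a proper algebraic subset of $\C^n$, which meets $\mathrm{i}\R^n$ in a null set. For almost every $B$, therefore, the hypothesis of Lemma~\ref{lem:rank} holds and the numbers $\gamma\cdot\xi_0$, $\gamma\in\Gamma$, are distinct. Suppose that a stable discretization exists for such a lattice. By Lemma~\ref{lem:rank} and homogeneity, $\rank\Phi[V(\xi)]$ takes one value at all small nonzero multiples of $\xi_0$. It takes a larger value at any small $\xi_1$ where $\rank\Phi[E(\xi_1)]$ is maximal. Hence some minor
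\[
\phi(\xi)=\sum_\gamma c_\gamma e^{\gamma\cdot\xi}
\]
of $\Phi[V(\xi)]$ vanishes on $\C\xi_0$ but not at $\xi_1$. The functions $t\mapsto e^{t\gamma\cdot\xi_0}$ are linearly independent, so all $c_\gamma$ vanish. This is a contradiction.

Finally, let the type be constant on $\R^n\setminus\{0\}$. Then $\rank\Phi[E(\xi)]$ is maximal at all nonzero complex multiples of real vectors, and Lemma~\ref{lem:rank} applies to every lattice. Choose for $\xi_1$ a small nonzero multiple of $\operatorname{Re}\xi_0$ or $\operatorname{Im}\xi_0$. Since $\phi$ vanishes on $\C\xi_0$, the $c_\gamma$ sum to zero over each set on which $\gamma\cdot\xi_0$ is constant. On such a set $\gamma\cdot\xi_1$ is constant too. So $\phi(\xi_1)=0$, which is again a contradiction.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: metric-free diagrams}

Suppose that the $E_i$ are spaces of tensors and that the arrows are covariant, in the sense that
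\[
gD_a(\xi)g^{-1}=D_a(g^{-T}\xi)\qquad\forall g\in SL(n,\R).
\]
This identity is polynomial in $g$, so it extends to $SL(n,\C)$, which acts transitively on $\C^n\setminus\{0\}$. Hence every covariant diagram has constant type.

This covers the form-valued forms $\Lambda^k\otimes\Lambda^l$, of level $k+l$, with the exterior derivatives in both indices and the algebraic BGG maps of \cite{AH}. Each space may also be split into its irreducible components under $GL(n)$, which are then separate fields. Theorem~\ref{thm:existence} thus discretizes this entire diagram conformingly, on simplicial meshes in any dimension. The Cosserat complex is generated by the rows $l=1,2$ and is exact in positive degrees, with closed ranges, when $\Omega$ is contractible \cite{CH}. Theorem~\ref{thm:robust} applies to it with an independent weight on every such component in every degree.

\subsection{Example 2: isotropic diagrams}

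Suppose that the diagram is covariant under rotations, and hence under $SO(n,\C)$. Up to this group, scaling and complex conjugation, every $\xi\neq0$ equals $e_1$ or $e_1+\mathrm{i}e_2$, according to whether $\xi\cdot\xi\ne0$ or $\xi\cdot\xi=0$. Since the diagram is real, it has constant type exactly when
\begin{equation}\label{eq:test}
E(e_1+\mathrm{i}e_2)\cong E(e_1).
\end{equation}
If \eqref{eq:test} fails, Theorem~\ref{thm:converse} excludes every lattice.

Consider first the two arrows $\dev\sym\nabla$ and $\divergence$, from one vector field to two separate fields. Their weights are the shear and bulk moduli. The symbol is determined up to isomorphism by the position of the two kernels. The second kernel is always a hyperplane. The first consists of the $u$ for which $\sym(\xi\otimes u)$ is a multiple of the identity. This matrix has rank at most two, so the kernel is trivial for $n\ge3$, and the type is constant. For $n=2$ the kernel is trivial at $e_1$ but contains $\bar\xi$ at $\xi=e_1+\mathrm{i}e_2$, and the test fails.

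Consider next the three-dimensional Cosserat energy
\begin{equation}\label{eq:cosserat}
\mu\|\sym\nabla u\|^2+\lambda\|\divergence u\|^2+\mu_c\|w-\tfrac12\curl u\|^2+\gamma\|\nabla w\|^2 ,
\end{equation}
with the arrows $\sym\nabla$, $\divergence$ and $\curl$ on $u$, and $\nabla$ on the rotation $w$. Without $\divergence$, the diagram is metric-free. Without $\curl$, it has constant type by the argument just given. With both, it fails \eqref{eq:test}, because $\xi\cdot u=0$ and $\xi\times u=0$ have a common nonzero solution exactly when $\xi\cdot\xi=0$.

In this example the failure can be seen directly as locking. Take $u=\nabla(e^{x_1}\cos x_2)$ and $w=0$, and any $H^1$-conforming piecewise polynomials of degree at most $\bar\nu$. Let $\mu=1$ and $\lambda=\mu_c=\gamma\to\infty$. The best approximation error in \eqref{eq:cosserat} converges to the best error among discrete pairs with $\divergence u_h=0$ and $\curl u_h=2w_h$ constant. Such a $u_h$ is harmonic and hence a single polynomial. The limit is thus bounded below by a positive number that does not depend on the mesh.

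\section{Conclusion}
\label{sec:conclusion}

For graded diagrams of homogeneous constant coefficient operators, constant type of the complex symbol decides whether compatible finite elements with bounded commuting projections exist. When it holds, one family of conforming spaces serves all exact weighted complexes with closed ranges that the diagram generates. Robustness of the fitted norm preconditioner then reduces to a question about the continuous Poincar\'e constants.

The results have clear limits. The construction proves existence, and its polynomial degree is likely to be far from minimal. We have treated neither essential boundary conditions nor discontinuous weights. The converse concerns conforming periodic spaces with one projection for all operators, so it does not exclude nonconforming methods or stability proofs that depend on the parameters.

{\small
\begin{thebibliography}{99}
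\bibitem{AFW} D.~N. Arnold, R.~S. Falk, R.~Winther, Finite element exterior calculus: from Hodge theory to numerical stability, \emph{Bull. Amer. Math. Soc.} 47 (2010).
\bibitem{AG} D.~N. Arnold, J.~Guzm\'an, Local $L^2$-bounded commuting projections in FEEC, \emph{ESAIM Math. Model. Numer. Anal.} 55 (2021).
\bibitem{AH} D.~N. Arnold, K.~Hu, Complexes from complexes, \emph{Found. Comput. Math.} 21 (2021).
\bibitem{Auslander} M.~Auslander, Representation theory of finite dimensional algebras, \emph{Contemp. Math.} 13 (1982).
\bibitem{BS} I.~Babu\v{s}ka, M.~Suri, On locking and robustness in the finite element method, \emph{SIAM J. Numer. Anal.} 29 (1992).
\bibitem{BHKS} F.~Bonizzoni, K.~Hu, G.~Kanschat, D.~Sap, Discrete tensor product BGG sequences: splines and finite elements, arXiv:2302.02434.
\bibitem{BDN} W.~M. Boon, O.~Duran, J.~M. Nordbotten, Mixed finite element methods for linear Cosserat equations, \emph{SIAM J. Numer. Anal.} 63 (2025).
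\bibitem{BKLL} W.~M. Boon, J.~Kraus, T.~Luber, M.~Lymbery, Fitted norm preconditioners for the Hodge Laplacian in mixed form, arXiv:2507.23586.
\bibitem{BT} R.~Bott, L.~W. Tu, \emph{Differential Forms in Algebraic Topology}, Springer, 1982.
\bibitem{CH} A.~\v{C}ap, K.~Hu, BGG sequences with weak regularity and applications, arXiv:2203.01300.
\bibitem{CH2} A.~\v{C}ap, K.~Hu, Bounded Poincar\'e operators for twisted and BGG complexes, \emph{J. Math. Pures Appl.} 179 (2023).
\bibitem{ChenHuang} L.~Chen, X.~Huang, Finite element complexes in two dimensions, arXiv:2206.00851; Complexes from complexes: finite element complexes in three dimensions, arXiv:2211.08656.
\bibitem{CW} S.~H. Christiansen, R.~Winther, Smoothed projections in finite element exterior calculus, \emph{Math. Comp.} 77 (2008).
\bibitem{CM} M.~Costabel, A.~McIntosh, On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains, \emph{Math. Z.} 265 (2010); arXiv:0808.2614.
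\bibitem{DS} T.~Dupont, R.~Scott, Polynomial approximation of functions in Sobolev spaces, \emph{Math. Comp.} 34 (1980).
\bibitem{DHKN} A.~Dziubek, K.~Hu, M.~Karow, M.~Neunteufel, Intrinsic mixed finite element methods for linear Cosserat elasticity, arXiv:2410.14176.
\bibitem{FW} R.~S. Falk, R.~Winther, Local bounded cochain projections, \emph{Math. Comp.} 83 (2014).
\bibitem{GS} F.~Gmeineder, S.~Schiffer, Natural annihilators and operators of constant rank over $\C$, preprint, 2022.
\bibitem{GSch} C.~Greif, D.~Sch\"otzau, Preconditioners for the discretized time-harmonic Maxwell equations in mixed form, \emph{Numer. Linear Algebra Appl.} 14 (2007).
\bibitem{HKLP} Q.~Hong, J.~Kraus, M.~Lymbery, F.~Philo, A new practical framework for the stability analysis of perturbed saddle-point problems and applications, \emph{Math. Comp.} 92 (2023).
\bibitem{HLW} J.~Hu, T.~Lin, Q.~Wu, A construction of $C^r$ conforming finite element spaces in any dimension, arXiv:2103.14924.
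\bibitem{HL} K.~Hu, T.~Lin, Finite element form-valued forms: construction, arXiv:2503.03243.
\bibitem{Smith} K.~T. Smith, Formulas to represent functions by their derivatives, \emph{Math. Ann.} 188 (1970).
\bibitem{Weibel} C.~A. Weibel, \emph{An Introduction to Homological Algebra}, Cambridge University Press, 1994.
\end{thebibliography}
}

\end{document}
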